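\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cand}{\tilde{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{c_{\le H}}
\newcommand{\dnu}{\,d\nu}

\title{Lifetime-Valid Sim-to-Real Transfer at Square-Root Data Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Palimpsest, a procedure that decides which of an unending series of simulator-trained policies may be deployed in a constrained Markov decision process. With high probability it never promotes an unsafe policy, and it promotes every candidate that has a prescribed slack. The Dejavu method of Tangri and Calliess gives the first guarantee under a bound on the importance weights, and pays for every promotion with new production data. Palimpsest needs no such bound, lets training react to every test outcome, and keeps its data across promotions. At a fixed slack, $P$ deployed policies cost $\tilde O(\sqrt{P\,\cC})$ trajectories, where $\cC\le P$ is their coverability. The cost falls to $\tilde O(\cC)$ if every promoted candidate has the prescribed slack. Lower bounds show that both rates are optimal up to logarithmic factors.
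\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{reinforcement learning} policy that meets its safety constraint in a simulator may break it in production. An operator who retrains regularly must therefore decide, again and again, whether a \emph{candidate policy} may replace the running \emph{baseline policy}. The evidence has to come from policies that are already trusted.

Tangri and Calliess \cite{tc} showed that one error budget can cover all these decisions. Their main theorem says that their method, Dejavu, ever runs an unsafe policy with probability at most $\alpha_{\pi_0}+\alpha$, where $\alpha_{\pi_0}$ accounts for the initial policy. The guarantee has three costs. Cumulative importance weights must be bounded, which the retained masses of $0.80$ to $0.98$ in their experiments indicate is not the case there. A candidate may not depend on test outcomes under the current baseline. Most importantly, each promotion empties the buffer, so production data grow at least linearly with the number of promotions. They leave open how far this sample efficiency can be improved.

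Keeping the buffer is difficult. A promotion makes all later candidates depend on the stored data, and it also changes the distribution of all later data. We ask: \emph{how much production data does a lifetime of safe deployments require?}

We answer with Palimpsest.\footnote{The buffer is written over, region by region, as earlier tests wear it out.} Our contributions are as follows.
\begin{itemize}
\item \textbf{A test on a shared buffer} (Section~\ref{sec:test}). The test pools the trajectories of many baselines. It stays valid when both candidates and baselines were selected using those trajectories, whatever the importance weights.
\item \textbf{Lifetime validity at square-root cost} (Section~\ref{sec:sequence}). We recover the bound $\alpha_{\pi_0}+\alpha$ and promote all candidates with slack $\Delta$. If the deployed policies have trajectory densities $p_1,\dots,p_P$, the data cost is $\tilde O\big(\Delta^{-2}\int(\sum_i p_i^2)^{1/2}\big)$. Fresh buffers pay for $\int\sum_i p_i=P$ in place of this integral.
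\item \textbf{Data cost and simulation quality} (Section~\ref{sec:cost}). For policy classes of bounded coverability the cost is $\tilde O(\sqrt P)$ with any simulator, and polylogarithmic with an accurate one.
\item \textbf{Lower bounds} (Section~\ref{sec:lower}). In the worst case no procedure improves these rates by more than logarithmic factors. The buffer must also be hidden from training, since otherwise a linear cost is unavoidable.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{High-confidence policy improvement.}
Off-policy safety tests go back to Thomas et al.\ \cite{hcope,hcpi}. Sequential tests for a given candidate are studied in \cite{ws,wang}, and Dejavu \cite{tc} chains such tests with one buffer per baseline. We remove its weight assumption by a known device: clipping can only lower an estimate of a nonnegative quantity \cite{hcope}. Outside reinforcement learning, \cite{feng,reuse,tame} reuse one evaluation set across adaptively proposed updates. The recent guarantees of \cite{reuse,tame} count decision histories, so the set they require grows linearly with the number of acceptances. We know of no earlier lifetime guarantee for a changing baseline whose data cost is sublinear in the number of promotions.

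\paragraph{Adaptive data analysis.}
Noisy answers let $\tilde O(\sqrt K/\Delta^2)$ samples serve $K$ adaptive queries at accuracy $\Delta$ \cite{dwork,bassily}, and the square-root rate extends to unending query sequences and growing data \cite{everlasting,growing}. Gribelyuk et al.\ \cite{grib} recently obtained the near-optimal rate $\tilde O(\sqrt K/\Delta+1/\Delta^2)$. These results sample from one fixed distribution. In our problem the answers decide which distribution can be sampled next, and Section~\ref{sec:lower} shows that the rate of \cite{grib} then becomes impossible, even at constant coverability. Neel and Roth \cite{neel} use privacy against the bias of adaptive collection in bandits.

We borrow several ideas from this literature. Charging only for answers near a threshold comes from \cite{bsu,tct}, and our double comparison is a form of the boundary wrapper of \cite{tct}. Charging data points individually comes from \cite{kms}, and \cite{css} uses it for generalization. Bounding bias through the posterior of the data follows \cite{jung,shenfeld}. Our main lower bound adapts the fingerprinting attacks of \cite{hu,su}. What we add is a bias bound that varies from trajectory to trajectory with the realized history, and a collection rule that turns it into an optimal lifetime cost.

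\paragraph{Evaluation from several policies.}
Our statistic uses the balance heuristic of multiple importance sampling \cite{veach}. Sharing samples among a list of policies given in advance is studied in \cite{caesar}. Our coverability is a trajectory-level version of that in \cite{xie}, and our count of collected data resembles their potential argument. Coupling samples from many distributions through one Poisson process is the device of \cite{li}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Constrained Markov decision process.}
The production environment has standard Borel state and action spaces, and an unknown initial distribution, transition kernel and cost kernel. For a discount $\gamma_c\in[0,1)$, the expected cost return of a policy is $J_C(\pi)=\E_\pi\sum_{t\ge0}\gamma_c^tc_t$. The policy is \emph{safe} if $J_C(\pi)\le\ell$. We observe independent trajectories $\tau=(s_t,a_t,c_t)_{t<H}$, and $J_C^H$ denotes the expected return truncated at $H$. For costs in $[0,c_{\max}]$, the observed and unobserved parts of a return are at most
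\[
\cH=c_{\max}\frac{1-\gamma_c^H}{1-\gamma_c},\qquad c_{>H}=c_{\max}\frac{\gamma_c^H}{1-\gamma_c}.
\]
At test $k=0,1,\dots$ a \emph{proposer} submits $\cand_k$. The test either \emph{promotes}, $\pi_{k+1}=\cand_k$, or \emph{refuses}, $\pi_{k+1}=\pi_k$. Only the current baseline may act in production. Promotions cut the tests into \emph{streams}, each with a single baseline.

\paragraph{Trajectory densities.}
Policies have densities with respect to a fixed $\sigma$-finite measure on actions. The law of $\tau$ under $\pi$ is then $p_\pi\dnu$, where $p_\pi(\tau)=\prod_{t<H}\pi(a_t\mid s_t)$ can be computed. The $\sigma$-finite measure $\nu$ collects the unknown environment factors and does not depend on $\pi$.

\paragraph{Poisson processes.}
For a Poisson process $\eta$ with $\sigma$-finite intensity $\mu$, write $\eta(g)=\sum_{x\in\eta}g(x)$ and $\mu(g)=\int g\,d\mu$. Its restrictions to disjoint sets are independent. For measurable $F\ge0$ it satisfies the \emph{Mecke equation} \cite[Theorem~4.1]{lp},
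\begin{equation}
\label{eq:mecke}
\E\sum_{x\in\eta}F(x,\eta)=\int\E F(x,\eta+\delta_x)\,\mu(dx).
\end{equation}

\section{Palimpsest's Test}
\label{sec:test}

The operator chooses a \emph{clip level} $W\ge1$ (the $\rho_{\max}$ of \cite{tc}) and a \emph{resolution} $\Delta\in(0,\cH]$. Given a confidence parameter $L\ge1$, set
\begin{equation}
\label{eq:params}
G=\lceil 33\,W\cH/\Delta\rceil,\qquad \epsilon=W/G,\qquad \sigma=\epsilon/L,\qquad n_0=80\,GL^2.
\end{equation}

\begin{assumption}[Bounded costs]
\label{ass:bounded}
All costs lie in $[0,c_{\max}]$.
\end{assumption}

\begin{assumption}[Sealed buffer]
\label{ass:sealed}
Each candidate is a measurable function of the outcomes of earlier checks (defined below) and of a random seed drawn before the procedure starts. The function may depend on the true environment.
\end{assumption}

\begin{assumption}[Safe start]
\label{ass:start}
$\Prob(J_C(\pi_0)>\ell)\le\alpha_{\pi_0}$.
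\end{assumption}

Assumption~\ref{ass:sealed} hides only the contents and exact size of the buffer, and the test's own randomness. It holds for the simulator-based proposer of \cite{tc}. It also holds for a proposer that learns from refusals or has production data of its own.

The \emph{retained mass} and the \emph{slack} of candidate $k$ are
\begin{equation}
\label{eq:slack}
\varrho_k=\int\min(p_{\cand_k},Wp_{\pi_k})\dnu,\qquad
\Delta_k=\ell-c_{>H}-J_C^H(\cand_k)-\cH(1-\varrho_k).
\end{equation}
If the importance weights are at most $W$, then $\varrho_k=1$ and $\Delta_k$ is the slack of \cite{tc}. We estimate the cost a candidate \emph{avoids}, so that clipping errs toward refusal. Let
\[
h_k(\tau)=\Big(1-\frac1{\cH}\sum_{t<H}\gamma_c^tc_t\Big)\min\big(p_{\cand_k}(\tau),Wp_{\pi_k}(\tau)\big),
\qquad v=1-\frac{\ell-c_{>H}}{\cH}.
\]

\begin{lemma}[Cost return bound for arbitrary weights]
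\label{lem:envelope}
Under Assumption~\ref{ass:bounded}, if $\int h_k\dnu\ge v$ then $\cand_k$ is safe. If $\Delta_k\ge\Delta$ then $\int h_k\dnu\ge v+33\epsilon$ (proof in Appendix~\ref{app:envelope}).
\end{lemma}

\paragraph{The buffer.}
The buffer holds pairs $(\tau,u)$ of a trajectory and a \emph{height}. It starts empty, with \emph{supply} function $A\equiv0$. To \emph{collect a chunk} under the baseline $\pi$, draw a $\mathrm{Poisson}(n_0)$ number of trajectories. Give each an independent height uniform on $(A(\tau),A(\tau)+p_\pi(\tau)]$, and then replace $A$ by $A+p_\pi$.

A second function records how heavily each trajectory has been used. Let $p_1,p_2,\dots$ be the baseline densities of the streams since the buffer was started. During stream $i$ the \emph{wear} is
\begin{equation}
\label{eq:wear}
S=\Big(\max_{j\le i}p_j^2+\sum_{j<i,\ j\text{ worn}}p_j^2\Big)^{1/2},
\end{equation}
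where worn streams are defined below. Put $\varphi=\min(1,S/A)$, with $\varphi=1$ where $A=0$. A pair is \emph{live} if $(A(\tau)+S(\tau))/2<u\le A(\tau)$. Neither $A$ nor $S$ ever decreases, so a stored pair that is not live can be deleted.

\paragraph{Checks.}
For a function $0\le h\le Wp_\pi$, the \emph{statistic} is
\begin{equation}
\label{eq:stat}
Z(h)=\frac2{n_0}\sum_{(\tau,u)\text{ live}}\frac{h(\tau)}{A(\tau)}.
\end{equation}
The operation $\mathrm{Check}(h,\theta)$ forms two \emph{readings} $\hat Z=Z(h)+\xi$ with independent logistic noises, $\Prob(\xi\ge z)=1/(1+e^{z/\sigma})$. Its \emph{outcome} $O\in\{0,1,2\}$ is the number of readings that are at least $\theta$. The check is \emph{close} if $O=1$, and a stream is \emph{worn} if it contains a close check.

A stream opens with a \emph{coverage phase}. It runs $\mathrm{Check}(Wp_\pi,W-6\epsilon)$, collects a chunk if $O\le1$, and repeats if $O=0$. Since $\int Wp_\pi\dnu=W$ is known, this check measures how much of the baseline the live data fail to represent. Each candidate of the stream is then tested without further data:
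\begin{equation}
\label{eq:gate}
\boxed{\text{promote }\cand_k\text{ if and only if }\mathrm{Check}(h_k,v+3\epsilon)\ge1.}
\end{equation}
A close check ends either the coverage phase or the stream, so each stream has at most two.

\begin{theorem}[Validity of each check]
\label{thm:check}
Start an empty buffer and condition on the seed and on everything that happened earlier. Under Assumptions~\ref{ass:bounded} and~\ref{ass:sealed}, except with probability $22G^2te^{-L}$, both readings of the $t$-th check (if it takes place) satisfy
\begin{equation}
\label{eq:accurate}
\int h\dnu-\frac32\int h\varphi\dnu-3\epsilon\;\le\;\hat Z\;\le\;\int h\dnu-\frac12\int h\varphi\dnu+3\epsilon .
\end{equation}
Appendix~\ref{app:check} gives the proof.
\end{theorem}

\begin{remark}[Deletion pays for overfitting]
Deleting worn data lowers the statistic by about $\int h\varphi\dnu$. The proof shows that adaptivity can move it by at most half this amount. Safety therefore never depends on good coverage. The coverage phase serves only to let good candidates pass.
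\end{remark}

\section{A Sequence of Tests}
\label{sec:sequence}

One value of $L$ supports exponentially many tests. Algorithm~\ref{alg:main} runs forever by doubling $L$ between \emph{epochs}. It empties the buffer only $O(\log\log K)$ times in $K$ tests.

\begin{algorithm}[ht]
\caption{Palimpsest}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\pi_0$, $\ell$, $H$, $W$, $\Delta$ and a lifetime budget $\alpha\in(0,1)$
\FOR{$e=0,1,\dots$}
\STATE $Q_e\gets\lceil G/\alpha\rceil^{2^e}$; $L\gets10\ln Q_e$; set $\sigma,n_0$ by \eqref{eq:params}
\STATE Empty the buffer, set $A\equiv0$, and drop all earlier streams from \eqref{eq:wear}
\FOR{each of the next $Q_e$ tests $k$}
\IF{test $k$ opens the epoch or follows a promotion}
\STATE Start a stream with baseline $\pi_k$, set $S$ by \eqref{eq:wear}, and run the coverage phase
\ENDIF
\STATE Receive $\cand_k$ and promote or refuse it by \eqref{eq:gate}
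\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let the first $K$ tests consume $N_K$ trajectories. Ignoring epoch boundaries, they form $P_K$ streams with baseline densities $p_1,\dots,p_{P_K}$. Thus $P_K$ exceeds the number of promotions by at most one. Call a stream \emph{tight} if it ends by promoting a candidate with slack below $\Delta$, and let $B_K$ count the tight streams. Define
\[
\Sigma_K=\int\Big(\sum_{i}p_i^2\Big)^{1/2}d\nu,\qquad
\Sigma_K^\circ=\int\Big(\sum_{i\text{ tight}}p_i^2\Big)^{1/2}d\nu,\qquad
\cC_K=\int\max_ip_i\dnu .
\]
We call $\cC_K$ the \emph{coverability}. It is the least $\cC$ for which some probability density $q$ satisfies $p_i\le\cC q$ almost everywhere for all $i$. The algorithm is given none of these quantities.

\begin{theorem}[Lifetime validity and data cost of Palimpsest]
\label{thm:main}
Let $\kappa=3G\ln(3G)$. Under Assumptions~\ref{ass:bounded} and~\ref{ass:sealed}, with probability at least $1-\alpha$, every test of Algorithm~\ref{alg:main} terminates and the following hold.
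\begin{enumerate}
\item[(a)] Every promoted candidate is safe.
\item[(b)] Every candidate with $\Delta_k\ge\Delta$ is promoted.
\item[(c)] For an absolute constant $c_0$ and all $K\ge1$ simultaneously,
\begin{equation}
\label{eq:cost}
N_K\le c_0\,G\kappa\,\ln^2\!\Big(\frac{KG}{\alpha}\Big)\,\min\big\{\Sigma_K,\ \Sigma_K^\circ+\kappa\,\cC_K\big\}.
\end{equation}
\end{enumerate}
In particular, under Assumption~\ref{ass:start}, $\Prob(\exists k:J_C(\pi_k)>\ell)\le\alpha_{\pi_0}+\alpha$. Appendix~\ref{app:main} gives the proof.
\end{theorem}

Part (a) is the conclusion of the main theorem of \cite{tc}. Part (b) ensures that the saving in (c) does not come from refusing good candidates. Refusals enter \eqref{eq:cost} only through the logarithm.

\begin{remark}[Opening the buffer]
\label{rem:open}
The independence assumption of \cite{tc} lets the proposer read the data of \emph{earlier} baselines, which Assumption~\ref{ass:sealed} does not. For such a proposer, run a new copy of Algorithm~\ref{alg:main} in stream $i\ge1$ with budget $\alpha/(i(i+1))$. Parts (a) and (b) then follow from a union bound. Part (c) is lost, and Theorem~\ref{thm:lower}(c) shows that no procedure can retain it.
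\end{remark}

\section{Data Cost and Simulation Quality}
\label{sec:cost}

Write $\tilde O$ for bounds up to powers of $\ln(KG/\alpha)$, and recall that $G$ has order $W\cH/\Delta$.

\begin{proposition}[Square-root cost]
\label{prop:sqrt}
We have $\cC_K\le P_K$, and on the event of Theorem~\ref{thm:main},
\[
N_K=\tilde O\Big(G^2\min\big\{\sqrt{P_K\cC_K},\ \sqrt{B_K\cC_K}+G\,\cC_K\big\}\Big).
\]
If all deployed policies satisfy $\pi(a\mid s)\le\bar\pi(a\mid s)$ with $\int\bar\pi(a\mid s)\,da\le b$ for every $s$, then $\cC_K\le b^H$ for all $K$ (proof in Appendix~\ref{app:cost}).
\end{proposition}

The last condition holds for all policies on a finite action set, whatever the state space or the network size. It also holds for diagonal Gaussian policies with bounded means and variances in a compact subset of $(0,\infty)$. In these cases the cost is $\tilde O(\sqrt{P_K})$ for a fixed problem, where Dejavu needs $\Omega(P_K)$. The factor $b^H$ is a worst case, since \eqref{eq:cost} depends only on the policies actually deployed.

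The simulator affects the cost through the number of tight streams. Let $\tilde J_C$ be the simulated cost return.

\begin{proposition}[An accurate simulator]
\label{prop:sim}
Suppose that every candidate has $\tilde J_C(\cand_k)\le\tilde\ell$, that $J_C(\cand_k)\le\tilde J_C(\cand_k)+\epsilon_{\rm sim}$, and that
\[
\ell-\tilde\ell\ \ge\ \Delta+\epsilon_{\rm sim}+c_{>H}+\cH(1-\varrho_k).
\]
Then, on the event of Theorem~\ref{thm:main}, all candidates are promoted and $N_K=\tilde O(G^3\cC_K)$ (proof in Appendix~\ref{app:cost}).
\end{proposition}

At bounded coverability, $K$ promotions then cost $O(\ln^2K)$ trajectories. The operator does not have to trust the simulator to obtain this. If the hypotheses fail, safety and the square-root rate still hold.

\section{Lower Bounds}
\label{sec:lower}

A \emph{gate} is any randomized procedure that, at each test, draws finitely many trajectories of the current baseline and then decides. It may keep all its data. It \emph{errs} if it promotes an unsafe candidate or refuses one with slack at least $\Delta$. An \emph{instance} consists of an environment, a safe initial policy and a proposer. A gate is \emph{correct} on a family of instances if, on each, it errs with probability at most $\alpha$.

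\begin{theorem}[Data cost of any gate]
\label{thm:lower}
Let $\alpha\le1/64$. In each case below there is a family of instances with $\cH\le4$ on which every correct gate has the stated expected data cost $\E N$ for some instance.
\begin{enumerate}
\item[(a)] \emph{Adaptivity.} Let $W=6$, $\Delta\le1/250$, $n\ge1$ and $q\ge2^{40}$. The proposer sees only the decisions and submits $K=n(q+1)$ candidates. On every run, $\cC_K\le1+375\Delta n$ and $\Sigma_K\le\sqrt K+375\Delta n\sqrt{q+2}$. The cost is $\E N\ge10^{-6}\,n\sqrt q/\Delta$.
\item[(b)] \emph{Coverage.} Let $W\ge6$, $\Delta\le1/6$ and $n\ge W^2$. The candidates come from a fixed list of length $2n-1$, no stream is tight unless the gate errs, and $\cC_K\le\Sigma_K\le4n/W$. The cost is $\E N\ge nW/(48\Delta^2)$.
\item[(c)] \emph{An open buffer.} Let $W=6$, $\Delta=1/250$ and $q\ge1$. The proposer reads the trajectories of earlier streams and submits at most $2q$ candidates, and $\cC_K\le3/2$. The cost is $\E N\ge q/3$.
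\end{enumerate}
Appendix~\ref{app:lower} gives the proof.
\end{theorem}

These bounds also limit high-probability statements such as \eqref{eq:cost}, because a gate can be cut off when it reaches its claimed cost.

For $n\ge\Delta^{-2}$, part (a) gives $\Omega(\Sigma_K/\Delta^2)$ for arbitrarily large $q$. Part (b) gives $\Omega(G^2\Sigma_K)$, which includes the dependence on $W$. So the first bound in \eqref{eq:cost} is optimal in the worst case, up to logarithms.

For $n\ge1/\Delta$, part (a) gives $\Omega(\Delta^{-3/2}\sqrt{K\cC_K})$. Since $B_K,P_K\le K$, both square-root terms of Proposition~\ref{prop:sqrt} are necessary at a fixed resolution. By part (b), so is the term linear in $\cC_K$. Finally, $n=\lceil1/\Delta\rceil$ gives constant coverability and cost $\Omega(\sqrt K/\Delta^{3/2})$. For small $\Delta$ and large $K$ this exceeds the fixed-distribution rate of \cite{grib}.

\section{Conclusion}

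A lifetime guarantee does not require new data for each deployment. A sealed buffer can be used across promotions, provided it is replenished where the baseline has moved or where close decisions have worn it. The resulting cost is governed by the root sum of squares of the deployed trajectory densities, and this dependence cannot be improved in general.

\section{Limitations and Future Work}

The results are theoretical and we report no experiments. The constants are large (the proof gives $c_0=2\cdot10^5$), and the test does not adapt to low variance, so Dejavu should be cheaper over short lifetimes. Palimpsest must store the baselines of the current epoch, and coverability can be exponential in $H$. In terms of $\sqrt{P_K\cC_K}$ rather than $\Sigma_K$, we have not determined the exponent of $1/\Delta$, which lies between $3/2$ and $2$. Without tight streams, a factor $G$ separates our upper and lower bounds. The hierarchy of \cite{grib} may help to close these gaps. Like \cite{tc}, we assume resets and fixed dynamics.

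\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:envelope}}
\label{app:envelope}

The first factor of $h_k$ lies in $[0,1]$ and has integral $1-J_C^H(\cand_k)/\cH$ against $p_{\cand_k}\dnu$. Clipping removes a nonnegative function of integral $1-\varrho_k$ from $p_{\cand_k}$. Hence
\[
v+\frac{\Delta_k}{\cH}=1-\frac{J_C^H(\cand_k)}{\cH}-(1-\varrho_k)\le\int h_k\dnu\le1-\frac{J_C^H(\cand_k)}{\cH}.
\]
If the integral is at least $v$, the right inequality gives $J_C(\cand_k)\le J_C^H(\cand_k)+c_{>H}\le\ell$. The left inequality and $33\epsilon\le\Delta/\cH$ give the second claim.

\subsection{Proof of Theorem~\ref{thm:check}}
\label{app:check}

We first bound the effect of one extra data point on one check. We then deduce a bias bound for a Poisson process, and finally show that the buffer is part of such a process.

\begin{lemma}[Only close checks are charged]
\label{lem:one}
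Let $O\sim\mathrm{Binomial}(2,b)$ with $b\in(0,1)$, let $a\ge0$, and put $r=e^{aO}/(1-b+be^a)^2$. If $|\lambda|\ge1$ and $|\lambda|a\le1/5$, then
$\E\big[r^\lambda\exp(-2\lambda^2a^2\one\{O=1\})\big]\le1$.
\end{lemma}

\begin{proof}
Let $V=b(1-b)$ and $\Lambda(z)=\ln(1-b+be^z)-bz$. Then $\Lambda(0)=\Lambda'(0)=0$, and
\[
\Lambda''(z)=\frac{Ve^z}{(1-b+be^z)^2}\in\big[Ve^{-|z|},Ve^{|z|}\big].
\]
So $0\le2\Lambda(z)\le Ve^{1/5}z^2$ for $|z|\le1/5$. With $z=\lambda a$, the expectation equals
\begin{align*}
&\frac{(1-b+be^z)^2-2Ve^z(1-e^{-2z^2})}{(1-b+be^a)^{2\lambda}}\\
&\quad=e^{2\Lambda(z)-2\lambda\Lambda(a)}\big(1-2\Lambda''(z)(1-e^{-2z^2})\big)\\
&\quad\le\exp\big(Ve^{1/5}(z^2+|\lambda|a^2)-3.8\,Ve^{-1/5}z^2\big)&&[1-e^{-2z^2}\ge1.9z^2]\\
&\quad\le1&&[|\lambda|a^2\le z^2,\ e^{2/5}<1.9].\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Local bias bound]
\label{lem:transfer}
Let $\eta$ be a Poisson process with intensity $\mu$, and let $\beta=\sigma/(20L)$. For $j=1,\dots,t$, let a function $g_j\ge0$ and a threshold $\theta_j$ be determined by $O_1,\dots,O_{j-1}$, where $O_j$ is the outcome of a check that compares $\eta(g_j)$ with $\theta_j$. Let $g=g_t$, and let a $[0,1]$-valued function $\varphi$ be determined by $O_1,\dots,O_{t-1}$. Suppose that, for every outcome sequence,
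\begin{enumerate}
\item[(i)] $\mu(g)\le W$, and $\mathcal U=\bigcup_{j\le t}\{g_j>0\}$ satisfies $\beta\mu(\mathcal U)\le4Wt$;
\item[(ii)] whenever $g(x)>0$, we have $\max_{j\le t}g_j(x)\le\beta\varphi(x)$ and $\sum_{j<t:\,O_j=1}g_j(x)^2\le2\beta^2\varphi(x)^2$.
\end{enumerate}
Then $\Prob\big(|\eta(g)-\mu(g)|>\tfrac12\mu(g\varphi)+\tfrac32\epsilon\big)\le18G^2te^{-L}$.
\end{lemma}

\begin{proof}
Write $\mathbf O=(O_1,\dots,O_{t-1})$ and $\mathcal L(o\mid\eta)=\Prob(\mathbf O=o\mid\eta)>0$. Define
\[
R(x)=\frac{\mathcal L(\mathbf O\mid\eta+\delta_x)}{\mathcal L(\mathbf O\mid\eta)}.
\]
For $F\ge0$, apply \eqref{eq:mecke} to $F(x,\eta,o)\mathcal L(o\mid\eta)$ and sum over the finitely many $o$. This gives
\begin{equation}
\label{eq:mecke2}
\E\sum_{x\in\eta}F(x,\eta,\mathbf O)=\E\int F(x,\eta+\delta_x,\mathbf O)R(x)\,\mu(dx).
\end{equation}

\textbf{Step 1: the ratio $R$ is near one.}
Let $\hat\varphi=\lceil G\varphi\rceil/G$ and $\mathcal B^\pm=\{x:g(x)>0,\ \pm\ln R(x)>\hat\varphi(x)/4\}$. We claim that
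\begin{equation}
\label{eq:bad}
\E\int_{\mathcal B^+}gR\,d\mu\le\Xi,\qquad\E\int_{\mathcal B^-}g\,d\mu\le\Xi,\qquad\text{where }\Xi=8WGte^{-L}.
\end{equation}
Fix $x$. Given $\eta$ and the earlier outcomes, $O_j$ is binomial. Adding $x$ raises its log-odds by $a_j=g_j(x)/\sigma$. Therefore $R(x)=\prod_{j<t}r_j$, with $r_j$ as in Lemma~\ref{lem:one}. Fix $y\in\{1/G,2/G,\dots,1\}$ and $\lambda=\pm4L/y$, so that $|\lambda|\ge1$ and $|\lambda|\beta y/\sigma=1/5$. Put
\[
\Pi_\lambda=\prod_{j<t:\ g_j(x)\le\beta y}r_j^\lambda\exp\big(-2\lambda^2a_j^2\one\{O_j=1\}\big).
\]
Whether a factor is included is decided before $O_j$ is drawn. By Lemma~\ref{lem:one}, the partial products form a nonnegative supermartingale. All factors before the first $j$ with $g_j(x)>0$ equal one, and that index is also decided before $O_j$ is drawn. Conditioning at this index gives $\E[\Pi_\lambda\one\{x\in\mathcal U\}]\le\Prob(x\in\mathcal U)$.

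Suppose $g(x)>0$ and $\hat\varphi(x)=y$. By (ii), no factor is omitted and $\Pi_\lambda\ge R(x)^\lambda e^{-4/25}$. It follows that
\begin{align*}
\Pi_{4L/y}&\ge R(x)\,e^{L-1/4-4/25}\ge\tfrac12e^LR(x)&&\text{if }x\in\mathcal B^+,\\
\Pi_{-4L/y}&\ge e^{L-4/25}\ge\tfrac12e^L&&\text{if }x\in\mathcal B^-.
\end{align*}
By (ii), $\hat\varphi>0$ wherever $g>0$. Summing over the $G$ values of $y$ thus bounds both $\E[R(x)\one\{x\in\mathcal B^+\}]$ and $\Prob(x\in\mathcal B^-)$ by $2Ge^{-L}\Prob(x\in\mathcal U)$. Integrating over $x$ and using $g\le\beta$ and (i) proves \eqref{eq:bad}.

\textbf{Step 2: a weighted bound on each deviation.}
Let $\psi(z)=\min(1,e^{(z-\epsilon)/\sigma})$. For $w\ge0$ it satisfies $\psi(z+w)\le e^{w/\sigma}\psi(z)$ and $\psi(z-w)\ge e^{-w/\sigma}\psi(z)$. By (ii), $g/\sigma\le\hat\varphi/20$. Define
\[
Y^+=\eta(g)-\mu\big(g(1+\hat\varphi/2)\big),\qquad Y^-=\mu\big(g(1-\hat\varphi/2)\big)-\eta(g).
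\]
Both are integrable, because there are finitely many outcome sequences. With $\mathbf O$ held fixed, adding $x$ to $\eta$ changes $Y^\pm$ by $\pm g(x)$. Hence
\begin{align*}
\E[\eta(g)\psi(Y^+)]
&=\E\int g(x)\,\psi(Y^++g(x))R(x)\,\mu(dx)&&[\eqref{eq:mecke2}]\\
&\le\E\big[\psi(Y^+)\,\mu(ge^{0.3\hat\varphi})\big]+\Xi&&[\eqref{eq:bad},\ \psi\le1]\\
&\le\E\big[\psi(Y^+)\,\mu\big(g(1+\hat\varphi/2)\big)\big]+\Xi&&[e^{0.3y}\le1+y/2\text{ on }[0,1]],
\end{align*}
and likewise
\begin{align*}
\E[\eta(g)\psi(Y^-)]
&\ge\E\Big[\psi(Y^-)\int_{x\notin\mathcal B^-}ge^{-0.3\hat\varphi}\,d\mu\Big]&&[\eqref{eq:mecke2}]\\
&\ge\E\big[\psi(Y^-)\,\mu\big(g(1-\hat\varphi/2)\big)\big]-\Xi&&[\eqref{eq:bad},\ e^{-0.3y}\ge1-y/2].
\end{align*}
Rearranging gives $\E[Y^\pm\psi(Y^\pm)]\le\Xi$.

\textbf{Step 3: the tails.}
For $z<0$ we have $|z|\psi(z)\le\sigma e^{-L}$. So $z\psi(z)\ge\epsilon\one\{z\ge\epsilon\}-\sigma e^{-L}$ for all real $z$, and
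\[
\Prob(Y^\pm\ge\epsilon)\le\frac{\Xi+\sigma e^{-L}}{\epsilon}\le9G^2te^{-L}.
\]
The lemma follows because $\mu(g\hat\varphi)\le\mu(g\varphi)+W/G=\mu(g\varphi)+\epsilon$.
\end{proof}

\textbf{The buffer as one Poisson process.}
After the conditioning in Theorem~\ref{thm:check}, the baseline, the candidate, $A$ and $S$ at each check are determined by the earlier outcomes (Assumption~\ref{ass:sealed}). Let $\eta$ be a Poisson process of pairs $(\tau,u)$, $u>0$, with intensity $\mu=n_0\,\nu\otimes\mathrm{Lebesgue}$. A chunk is a Poisson process with intensity $\mu$ restricted to the layer $\{A(\tau)<u\le A(\tau)+p_\pi(\tau)\}$, which has mass $n_0$.

Compare the real procedure with one that reads each chunk from the corresponding layer of $\eta$. Along a fixed outcome sequence the layers are deterministic and disjoint. In both procedures, the joint law of the chunks and that outcome sequence is therefore the product of the Poisson laws on the layers, weighted by the same binomial probabilities. So we may analyze the second procedure. There the statistic of check $j$ is $\eta(g_j)$, where
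\[
g_j(\tau,u)=\frac{2h^{(j)}(\tau)}{n_0A_j(\tau)}\,\one\Big\{\frac{A_j(\tau)+S_j(\tau)}2<u\le A_j(\tau)\Big\}
\]
and $h^{(j)},A_j,S_j$ are the functions in use at check $j$. Put $g_j=0$ for checks that do not take place.

\textbf{The hypotheses of Lemma~\ref{lem:transfer}.}
Take $h$ and $\varphi$ from check $t$. The live heights above $\tau$ have length $A_t(1-\varphi)/2$, so $\mu(g)=\int h(1-\varphi)\dnu\le W$. Fewer than $t$ chunks have been collected, so $\mu(\mathcal U)\le n_0t$. By \eqref{eq:params}, $\beta n_0=4W$. This proves (i).

For (ii), let $g(\tau,u)>0$. Then $u>A_t(\tau)/2$ and $\varphi(\tau)=S_t(\tau)/A_t(\tau)$. Let $p^{(j)}$ be the baseline density at check $j\le t$. If $g_j(\tau,u)>0$ then $A_j(\tau)\ge u$, so in every case
\[
g_j(\tau,u)\le\frac{2Wp^{(j)}(\tau)}{n_0u}\le\beta\,\frac{p^{(j)}(\tau)}{A_t(\tau)}.
\]
By \eqref{eq:wear}, $p^{(j)}\le S_t$. Close checks occur only in earlier worn streams or the current stream, at most twice in each. Hence $\sum_{j<t:\,O_j=1}(p^{(j)})^2\le2S_t^2$, which proves (ii).

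Since $\mu(g\varphi)\le\int h\varphi\dnu$, Lemma~\ref{lem:transfer} gives
\[
\Big|Z(h)-\int h(1-\varphi)\dnu\Big|\le\frac12\int h\varphi\dnu+\frac32\epsilon
\]
except with probability $18G^2te^{-L}$. Each of the two noises exceeds $\epsilon$ in absolute value with probability at most $2e^{-L}$. This proves Theorem~\ref{thm:check}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix an epoch, condition on its start, and write $Q=Q_e\ge G\ge33$ and $T=G^2Q$. Call the epoch \emph{good} if its first $T$ checks satisfy \eqref{eq:accurate} and its first $T$ chunks have size at most $2n_0$. A chunk is larger with probability at most $e^{-n_0/3}\le e^{-L}$, by the Chernoff bound. By Theorem~\ref{thm:check}, the epoch fails to be good with probability at most
\[
23G^2T^2e^{-L}=23G^6Q^{-8}\le1/Q.
\]
Since $\sum_e1/Q_e\le2/Q_0\le\alpha$, with probability at least $1-\alpha$ every epoch that starts is good. We work on this event. For now we consider only the first $T$ checks of an epoch, and we show below that there are no others.

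\textbf{The coverage phase.}
Let $D=W\int p_\pi\varphi\dnu$ at a coverage check. By \eqref{eq:accurate}, both readings lie in $[W-\frac32D-3\epsilon,\ W-\frac12D+3\epsilon]$. Comparing with the threshold $W-6\epsilon$,
\begin{equation}
\label{eq:coverage}
O\le1\ \Longrightarrow\ D>2\epsilon,\qquad\qquad O\ge1\ \Longrightarrow\ D\le18\epsilon.
\end{equation}
Within a stream $S$ is fixed and $A$ does not decrease. So $D\le18\epsilon$ holds at every candidate of the stream.

\textbf{Parts (a) and (b).}
If $\cand_k$ is promoted, some reading satisfies $v+3\epsilon\le\hat Z\le\int h_k\dnu+3\epsilon$. Then $\cand_k$ is safe by Lemma~\ref{lem:envelope}. If $\Delta_k\ge\Delta$, both readings satisfy
\begin{align*}
\hat Z&\ge\int h_k\dnu-\tfrac32D-3\epsilon&&[\eqref{eq:accurate},\ h_k\le Wp_{\pi_k}]\\
&\ge v+33\epsilon-27\epsilon-3\epsilon=v+3\epsilon&&[\text{Lemma~\ref{lem:envelope}},\ D\le18\epsilon].
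\end{align*}
So the candidate is promoted, with outcome $2$. In particular, a stream that ends with a close check of a candidate is tight.

\textbf{The number of chunks.}
Suppose that $M\ge1$ chunks have been collected in the epoch, under densities $q_1,\dots,q_M$. Put $A^m=q_1+\dots+q_m$. Let $S$ be the present wear and $\bar S=\int S\dnu$. Then $q_m\le S$, and $S$ is at least the wear at any earlier check. For numbers $S>0$, $0\le q\le S$ and $a\ge0$,
\begin{equation}
\label{eq:log}
q\min\Big(1,\frac Sa\Big)=\frac{Sq}{\max(S,a)}\le\frac{3Sq}{S+a+q}\le3S\ln\frac{S+a+q}{S+a}.
\end{equation}
Integrating over $\{S>0\}$,
\begin{align*}
\frac{2M}{G}&\le\sum_{m\le M}\int q_m\min\Big(1,\frac S{A^{m-1}}\Big)d\nu&&[\eqref{eq:coverage},\ \epsilon=W/G]\\
&\le3\int S\ln\Big(1+\frac{A^M}S\Big)d\nu&&[\eqref{eq:log},\text{ telescoping}]\\
&\le3\bar S\ln(1+M/\bar S)&&[\text{Jensen},\ \textstyle\int A^M\dnu=M].
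\end{align*}
Thus $y=M/\bar S$ satisfies $y\le\frac{3G}2\ln(1+y)$. The tangent bound $\ln(1+y)\le\ln(3G)+\frac{1+y}{3G}-1$ gives $y\le3G\ln(3G)$, that is,
\begin{equation}
\label{eq:chunks}
M\le\kappa\bar S.
\end{equation}

\textbf{Termination.}
By \eqref{eq:wear}, $S^2\le2\sum_ip_i^2$, where the sum is over the at most $Q$ streams of the epoch so far. So $\bar S\le\sqrt2\,Q$. Each check tests a candidate, ends a coverage phase, or is followed by a chunk. The checks we have considered therefore number at most $(2+\sqrt2\kappa)Q$, which is less than $G^2Q=T$ for $G\ge33$. Hence the epoch ends before its $T$-th check, and the arguments above cover all of it.

\textbf{Part (c).}
Consider the part of an epoch that lies within the first $K$ tests. The bound on $S^2$ gives $\bar S\le\sqrt2\,\Sigma_K$, so $M\le\sqrt2\kappa\Sigma_K$.

For the second bound let $p_{\max}=\max_{i\le P_K}p_i$. An earlier worn stream is tight or had a close coverage check. In the latter case it collected a chunk. So the densities of the latter streams sum to at most $A$, and their squares sum to at most $p_{\max}A$. Therefore
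\[
S\le p_{\max}+\Big(\sum_{i\text{ tight}}p_i^2\Big)^{1/2}+\sqrt{p_{\max}A},
\]
and
\begin{align*}
M&\le\kappa\big(\cC_K+\Sigma_K^\circ+\sqrt{\cC_KM}\big)&&[\eqref{eq:chunks},\text{ Cauchy--Schwarz}]\\
&\le\kappa(\cC_K+\Sigma_K^\circ)+\tfrac12\kappa^2\cC_K+\tfrac12M&&[\text{AM--GM}].
\end{align*}
As $\kappa\ge2$, the two bounds together give $M\le2\kappa\min\{\Sigma_K,\Sigma_K^\circ+\kappa\cC_K\}$. These chunks hold at most $2n_0M=160GL^2M$ trajectories.

It remains to sum over epochs. If the first $K$ tests reach epoch $e\ge1$, then $K>Q_{e-1}$, so that epoch has $L\le20\ln K$. Epoch $0$ has $L\le20\ln(G/\alpha)$. Since $L$ doubles, the values of $L^2$ sum to at most $\frac{1600}3\ln^2(KG/\alpha)$. This proves \eqref{eq:cost} with $c_0=2\cdot10^5$. The last claim follows from (a) and Assumption~\ref{ass:start} by a union bound.

\subsection{Proofs of Propositions~\ref{prop:sqrt} and~\ref{prop:sim}}
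\label{app:cost}

Since $p_{\max}\le\sum_ip_i$, we have $\cC_K\le P_K$. For any set $I$ of streams, Cauchy--Schwarz gives
\[
\int\Big(\sum_{i\in I}p_i^2\Big)^{1/2}d\nu\le\int\Big(p_{\max}\sum_{i\in I}p_i\Big)^{1/2}d\nu\le\sqrt{|I|\,\cC_K}.
\]
Substitute this into \eqref{eq:cost}. Under the envelope condition, $p_{\max}\le\prod_{t<H}\bar\pi(a_t\mid s_t)$, and integrating from the last step backward gives $\cC_K\le b^H$.

In Proposition~\ref{prop:sim}, $J_C^H(\cand_k)\le J_C(\cand_k)\le\tilde\ell+\epsilon_{\rm sim}$, so $\Delta_k\ge\Delta$ by \eqref{eq:slack}. No stream is tight, and parts (b) and (c) of Theorem~\ref{thm:main} apply with $\Sigma_K^\circ=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For $r\in\mathbb Z_n$, let $w_r$ be the distribution on $\mathbb Z_n$ with $w_r(r')\propto2^{-\mathrm{dist}(r,r')}$, using cyclic distance. Then $w_r(r)\ge1/3$, $w_{r+1}\le2w_r$, and $\sum_rw_r(r')=1$ for each $r'$.

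\paragraph{Part (a).}
\textbf{Environments.}
Let $\zeta=250\Delta\le1$, $\gamma_c=1/2$, $c_{\max}=2$ and $\ell=\zeta/2$. Take $H$ large enough that $c_{>H}\le\zeta/1024$. Let $m=\lfloor\sqrt q/400\rfloor$, so that $m\ge2^{11}$ and $m\ge\sqrt q/500$.

Each \emph{site} $(r,i)\in\mathbb Z_n\times\{1,\dots,m\}$ has a key $z^{r,i}\in\{\pm1\}^q$. From the initial state, the action $\bot$ leads to a cost-free absorbing state. The action $r$ leads to the state $(r,i,z^{r,i})$ with $i$ uniform. This first step has no cost. At any state $(r,i,z)$, an action $a\in\{0,1\}$ costs $2a$ and leads to the absorbing state. The family is indexed by the keys, which the proposer knows. We draw them independently and uniformly. A lower bound on the average cost then holds for some choice of keys.

For a function $\chi$ with values in $\{-1,0,1\}$, the policy $\pi[r,\chi]$ first plays $r'$ with probability $\zeta w_r(r')$, and $\bot$ otherwise. At $(r',i,z)$ it plays $1$ with probability $\frac12+\frac14\chi(r',i,z)$. Its importance weights against any such policy with index $r$ or $r-1$ are at most $6$. The \emph{mover} $\pi[r,-1]$ has cost $\zeta/4$, and hence slack at least $\Delta$ against those baselines. Let $\pi_0=\pi[0,-1]$.

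\textbf{The proposer.}
There are phases $r=0,\dots,n-1$. Phase $r$ submits the mover $\pi[r,-1]$ and then $q$ \emph{probes}. Each site $(r,i)$ starts \emph{active}, with score $X_i=0$. For probe $j$, draw $b$ uniformly from $[-1,1]$, and then independent signs $x_i$ of mean $b$ for the active sites. Put $y_i=x_iz_j^{r,i}$. Submit $\pi[r,\chi]$, where $\chi(r,i,z)=y_iz_j$ at active sites of this phase and $\chi=0$ elsewhere.

Let $d=1$ if the probe is refused and $d=0$ otherwise. Add $d(x_i-b)$ to each active score, and deactivate the sites whose score exceeds $10\sqrt q$. If fewer than $m/2$ sites remain active, the phase is \emph{exhausted}, and its remaining probes are replaced by its mover.

At most $q+2$ baselines have any given index, and second actions have probability at most $3/4$. Treating $\bot$ and the $n$ other first actions separately gives $\cC_K\le1+\frac32\zeta n$ and $\Sigma_K\le\sqrt K+\frac32\zeta n\sqrt{q+2}$, as claimed.

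\textbf{Each phase is probably exhausted.}
A probe has cost $\ell+\frac{\zeta w_r(r)}{4m}\sum_ix_i$, with the sum over active sites. Let $\bar x$ be the mean of these signs. If $\bar x>0$, the probe is unsafe. If $\bar x\le-1/8$ and the gate has not yet erred, its slack is at least $\zeta/192-\zeta/1024\ge\Delta$. Outside the event $\mathcal E$ that the gate ever errs, we thus have $\bar xd\ge\max(\bar x,0)-1/8$. Also $bd\ge\max(b,0)-1$ always. Together these give
\[
bd\ge\max(b,0)-\tfrac18-2|\bar x-b|-\one_{\mathcal E}.
\]
Let $\mathcal V_j$ be the event that probe $j$ is submitted. Given the past, $\E\max(b,0)=1/4$ and $\E|\bar x-b|\le\sqrt{2/m}\le1/32$. Hence $\E[bd\,\one_{\mathcal V_j}]\ge\Prob(\mathcal V_j)/16-\alpha$.

Condition on the keys and the past, and let $F(b)=\E[d\mid b]$. The decision depends on $b$ only through the signs. Differentiating their likelihood $\prod_i(1+bx_i)/2$ gives $(1-b^2)F'(b)=\E[d\sum_i(x_i-b)\mid b]$. Integrating by parts,
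\[
\E\Big[d\sum_i(x_i-b)\Big]=\frac12\int_{-1}^1(1-b^2)F'(b)\,db=2\,\E[bd].
\]
Suppose the phase were exhausted with probability at most $1/2$. Then $\Prob(\mathcal V_j)\ge1/2$ for all $j$, and the final scores would satisfy $\E\sum_iX_i\ge2q(\frac1{32}-\frac1{64})=q/32$. But each score is at most $10\sqrt q+2\le12\sqrt q$, so $\sum_iX_i\le12q/400<q/32$. Thus the phase is exhausted with probability above $1/2$, and at least $m/4$ of its sites are deactivated in expectation.

\textbf{Most deactivated sites were visited.}
Fix a site $(r,i)$. Until a trajectory visits it, the gate observes $x_i$ and $z_j^{r,i}$ during probe $j$ only through $y_i$. That key bit is uniform and has not been used before, so $y_i$ is independent of $x_i$. Hence $x_i$ still has mean $b$ given the earlier history, $b$, $d$, and the event that the site is unvisited when probe $j$ is decided.

The score accumulated over probes decided before the first visit is therefore a martingale. It has at most $q$ increments, each of conditional variance at most one. By Kolmogorov's maximal inequality, it exceeds $10\sqrt q$ with probability at most $1/100$. So at least $m/4-m/100\ge m/5$ sites of each phase are visited in expectation. Under every baseline, a trajectory visits one site with probability $\zeta$ and none otherwise. Thus $\zeta\,\E N\ge nm/5$, which gives $\E N\ge10^{-6}n\sqrt q/\Delta$.

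\paragraph{Part (b).}
Take one state, $H=1$, $\gamma_c=0$, $c_{\max}=1$ and $\ell=1/2$. The action $\bot$ has no cost. In the base instance, each action $r\in\mathbb Z_n$ has Bernoulli cost with mean $\frac12+\Delta$. In alternative $r$, the mean of action $r$ alone is changed to $\frac12-\Delta$.

Let $\pi^r$ play $r'$ with probability $3w_r(r')/W$, and $\bot$ otherwise. Let $\delta_r$ always play $r$. Start from $\pi^0$ and submit $\delta_0,\pi^1,\delta_1,\dots,\pi^{n-1},\delta_{n-1}$, stopping if some $\delta_r$ is promoted or some $\pi^r$ is refused. All importance weights are at most $W$. Each $\pi^r$ has slack at least $\frac14-\frac\Delta2\ge\Delta$. The policy $\delta_r$ has slack $\Delta$ in alternative $r$ and is unsafe otherwise. Also $\Sigma_K\le\sqrt n+3n/W\le4n/W$.

A correct gate promotes $\delta_r$ with probability at most $\alpha$ in the base instance, and at least $1-\alpha$ in alternative $r$. Let $N^r$ count the trajectories that play $r$, and let $\mathrm{kl}$ denote binary relative entropy. With expectations in the base instance, the chain rule and the data processing inequality give
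\[
16\Delta^2\,\E N^r\ge\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\,\E N^r\ge\mathrm{kl}(\alpha,1-\alpha)\ge1.
\]
Every trajectory avoids $\bot$ with probability $3/W$. Hence $(3/W)\,\E N=\sum_r\E N^r\ge n/(16\Delta^2)$.

\paragraph{Part (c).}
Use the environments of part (a) with $n=1$, $\zeta=1$ and $m=2q$, so that $\cC_K\le3/2$. At the start of stream $j\le q$, declare active the sites that no earlier stream has visited. If at least $m/2$ are active, draw one uniform sign $b$. Submit probe $j$ with all $x_i=b$, followed by the mover if the stream continues. If fewer are active, submit only the mover. Stop if a mover is refused. The candidates of a stream are fixed when it starts, as \cite{tc} requires.

The probe is unsafe if $b=1$ and has slack at least $\Delta$ if $b=-1$. Until the gate draws a trajectory in stream $j$, its view is independent of $b$, because the active keys are unseen. So a decision on the probe made without drawing is wrong with conditional probability $1/2$, and such a decision has probability at most $2\alpha$. Stream $j$ takes place with a probe unless the gate errs or $N>q$. It therefore draws a trajectory with probability at least $1-3\alpha-\Prob(N>q)$. Summing over $j$ and using Markov's inequality gives $\E N\ge q(1-3\alpha)-\E N$. Hence $\E N\ge q/3$.

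\end{document}
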